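# Maximum Bias of Density Power Divergence Estimates for Panel Data with Scattered Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many robust estimators for random effects models give one weight to each individual, so that a single outlying cell costs a whole time series. Such estimators are expected to fail when outliers are scattered over the cells, because in a long panel almost every individual is hit. We ask how far scattered outliers can move the *minimum density power divergence* estimator. For normal regressors, we find the exact region of attainable slopes for every panel length $T$. As $T$ grows, the maximum bias of the slopes of time-varying regressors converges to a finite limit, which is the bias curve of an S-estimator that weights each cell separately. For time-invariant regressors it grows exponentially. We also find the limiting bias of the sample estimator for every growth rate of the number of individuals. It is finite precisely when at least one individual is free of outliers. The breakdown point is always higher for scattered than for concentrated outliers, and for each $T$ a suitable tuning parameter makes it $1/2$.

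**Keywords:** Cellwise contamination; Maximum bias; Minimum density power divergence; Panel data; Random effects.

## 1 Introduction

A panel records $N$ individuals over $T$ periods, and gross errors can enter it in two ways. They may fill the time series of a few individuals, or they may be spread over all $NT$ cells. Following Bramati and Croux (2007), these patterns are called *concentrated* and *random* contamination. Mandal et al. (2021) adapted the minimum density power divergence estimator (MDPDE) of Basu et al. (1998) to the random effects model. They derived its limiting distribution and influence function, and simulated it under both patterns. Saraceno et al. (2020) studied the same estimator in linear mixed models.

The MDPDE cannot discard a cell without discarding the individual. If each cell is contaminated with probability $p$, only a fraction $(1-p)^T$ of the individuals is intact. Alqallaf et al. (2009) showed that the standard high-breakdown estimators of multivariate location fail once this fraction drops below one half, that is, for $p>1-2^{-1/T}$. Agostinelli and Yohai (2016) pointed out the same defect in the S-estimator for mixed models. They introduced composite estimators based on pairs of cells, with a cellwise breakdown point of at least about $1/4$. Later methods also work with single cells or small groups of cells. Examples are the cellwise least trimmed squares of Raymaekers and Rousseeuw (2026) and the composite density power divergence of Ghosh et al. (2026); Hubert et al. (2026) review the area.

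The global robustness theory of the MDPDE itself concerns the replacement of whole observations. Basu et al. (1998) found the breakdown point $\gamma(1+\gamma)^{-3/2}$ for the univariate normal model, where $\gamma$ is the tuning parameter. Roy et al. (2023) and Jana et al. (2025) gave general lower bounds under conditions on the contaminating densities. Lopuhaä et al. (2022) treat the casewise breakdown of S-estimators with structured covariance matrices. None of these guarantees covers more than half of the individuals, so none reaches beyond $p=1-2^{-1/T}$. We are not aware of any maximum bias calculation under cellwise contamination for an estimator that weights whole vectors.

Here we determine the worst effect of random contamination on the unmodified panel MDPDE. Its breakdown point is $\min(c^{1/T},1-c^{1/T})$, where $c=\gamma(1+\gamma)^{-1-T/2}$, and this does not tend to zero with $T$. Our main results give the maximum bias: exactly for each $T$, in closed form as $T\to\infty$, and for samples in which $N$ grows at any rate.

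Two earlier ideas are used. Comparing the most and least favourable values of a criterion, and forcing a slope with remote leverage points, is the method of Martin et al. (1989) for ordinary regression. The behaviour of the sum of the weights for small $N$ is that of the random energy model (Derrida, 1981), which Biroli and Mézard (2024) applied to kernel density estimation.

Section 2 specifies the model and the contamination, and Section 3 defines the estimator. The results are stated in Section 4 and evaluated in Section 5. Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Linear Panel Data Models with Contaminated Cells

The uncontaminated data follow the random effects model
$$
y_{it}=\mu_0+x_{it}^\top\beta_0+\alpha_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
$$
with $T\ge2$, intercept $\mu_0$ and slopes $\beta_0\in\mathbb R^K$, $K\ge1$. Individuals are independent and identically distributed (iid), and we drop the index $i$ when possible. The regressors $x=(x_1,\dots,x_T)$, the effect $\alpha\sim N(0,\tau_0)$ and the errors $\varepsilon\sim N(0,I_T)$ are independent. Taking unit error variance only fixes the scale on which bias is measured. The compound error has covariance matrix $\Omega_0=I_T+\tau_0\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is a vector of ones and $\tau_0\geq 0$.

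Let $S\subset\{1,\dots,T\}$ be a random set, independent of $(x,\alpha,\varepsilon)$. For $t\in S$, the cell $(x_t,y_t)$ is replaced by $(x_t^*,y_t^*)$, so both vertical outliers and leverage points can occur. An individual is *clean* if $S=\emptyset$. Put
$$
\pi_0=P(S=\emptyset),\qquad \pi_T=P(|S|=T).
$$
For $0<p<1$ and $q=1-p$, the two patterns of interest are the following.

1. *Random contamination.* Each $t$ belongs to $S$ independently with probability $p$. Then $\pi_0=q^T$ and $\pi_T=p^T$.
2. *Concentrated contamination.* Here $\pi_0=q$ and $\pi_T=p$.

Given the law of $S$, let $\mathcal G$ be the set of all laws of an observed individual for which $(x,\alpha,S,x^*,y^*)$ is independent of $\varepsilon$. The outliers may thus depend in any way on the regressors, on the individual effect and on each other. This includes the independent contamination model of Alqallaf et al. (2009). In Section 4.3 the outliers may depend on $\varepsilon$ as well.

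## 3 Density Power Divergence

Fix $\gamma>0$. The fitted density $f$ of $y$ given $x$ is normal, with means $\mu+x_t^\top\beta$ and covariance matrix $\Omega=\sigma_\varepsilon^2I_T+\sigma_\alpha^2\mathbf 1\mathbf 1^\top$. At a law $G$, the MDPDE minimizes
$$
\int f^{1+\gamma}\,dy-(1+1/\gamma)\,E_Gf^\gamma(y\mid x).
$$
It is convenient to use the parameter $\theta=(\mu,\beta,V)$, where
$$
V=\Omega/\gamma=sI_T+a\mathbf 1\mathbf 1^\top,\qquad s>0,\ a\ge0,\qquad |V|=s^{T-1}(s+Ta).
$$
An individual with residuals $r_t=y_t-\mu-x_t^\top\beta$ has the weight $w_\theta=\exp(-r^\top V^{-1}r/2)$. The integral above equals $(2\pi)^{-T\gamma/2}|\Omega|^{-\gamma/2}(1+\gamma)^{-T/2}$. Hence the MDPDE is any global maximizer of
$$
H_G(\theta)=|V|^{-\gamma/2}\,(E_Gw_\theta-c),\qquad c=\frac{\gamma}{1+\gamma}\,\kappa^T,\qquad \kappa=(1+\gamma)^{-1/2}. \tag{3.1}
$$
The sample estimator corresponds to the empirical law.

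A fit has a positive criterion as soon as its mean weight exceeds $c$. This threshold decays geometrically in $T$, and so does the fraction $q^T$ of clean individuals. The results below come from comparing such rates.

**Remark.** The closed form of the criterion in Section 3 of Mandal et al. (2021) has $(1+\gamma)^{-1/2}$ in place of $(1+\gamma)^{-T/2}$. We use the second value, which agrees with their definition of the estimator and with the integral in their appendix.

## 4 Maximum Bias of the MDPDE

The *bias region* $\mathcal B$ is the closure of the set of slopes $\beta$ of all maximizers of $H_G$, as $G$ ranges over $\mathcal G$. We use two conditions on the design. The second implies the first.

- **(A1)** $P(x_t^\top d=u)=0$ for all $t$, all $d\ne0$ and all $u\in\mathbb R$.
- **(A2)** $x_t=\xi_0+\xi_t$, where $\xi_0\sim N(0,\Sigma_B)$ and $\xi_1,\dots,\xi_T\sim N(0,\Sigma_W)$ are independent, and $\Sigma_B+\Sigma_W$ is positive definite.

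Write $\delta=\beta-\beta_0$ and $m_t=\alpha+\mu_0-\mu-x_t^\top\delta$. For a set $C$ of uncontaminated periods, define
$$
U_C(\theta)=\big|I+(V^{-1})_{CC}\big|^{-1/2}\,E\exp\Big\{-\tfrac12\,m_C^\top(V_{CC}+I)^{-1}m_C\Big\},\qquad U_\emptyset=1. \tag{4.1}
$$
Let $U(\theta)=\sum_CP(S=C^c)\,U_C(\theta)$. Appendix F shows that this is the largest mean weight that the outliers can produce at $\theta$. We further define
$$
h_+(\beta)=\sup_{\mu,V}\,|V|^{-\gamma/2}\{U(\theta)-c\},\qquad
h_-=|\Omega_0|^{-\gamma/2}\sup_{A>0}A^{\gamma T/2}\big\{\pi_0(1+A)^{-T/2}-c\big\}. \tag{4.2}
$$
The number $h_-$ is finite and nonnegative, and it is positive exactly when $\pi_0>c$.

Under (A2), put $\|\delta\|_W^2=\delta^\top\Sigma_W\delta$. The uncontaminated residuals at $\beta$ then have covariance matrix
$$
\Omega_\beta=vI_T+\tau\mathbf 1\mathbf 1^\top,\qquad v=1+\|\delta\|_W^2,\qquad \tau=\tau_0+\delta^\top\Sigma_B\delta .
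$$
Each $U_C$ is largest at $\mu=\mu_0$. There, with $k=|C|$,
$$
U_C=\Big(\frac{s}{s+v}\Big)^{(k-1)/2}\Big(\frac{s+ka+1}{s+ka+v+k\tau}\Big)^{1/2}\Big(1+\frac{s+(T-k)a}{s(s+Ta)}\Big)^{-1/2}. \tag{4.3}
$$
Thus $h_+(\beta)$ is the supremum of an elementary function of the two variables $s$ and $a$.

**Theorem 1.** *Assume (A1), and let $S$ have any law.*

*(i) If $G\in\mathcal G$ and $(\mu,\beta,V)$ maximizes $H_G$, then $h_+(\beta)\ge h_-$.*

*(ii) If $h_+(\beta)>h_-$, then $\beta\in\mathcal B$.*

*(iii) If (A2) holds and $\pi_T<c<\pi_0<1$, then $\mathcal B=\{\beta:h_+(\beta)\ge h_-\}$.*

*Proof.* See Appendix A. ∎

### 4.1 Breakdown Point of the MDPDE

The breakdown point is the infimum of the values of $p$ for which $\mathcal B$ is unbounded.

**Theorem 2.** *Assume (A1). If $\pi_T<c<\pi_0$, then $H_G$ has a maximizer for every $G\in\mathcal G$, and all these maximizers lie in one compact subset of the parameter space. If $\pi_T>c$ or $\pi_0\le c$, then $\mathcal B=\mathbb R^K$. Consequently, the breakdown points are*
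$$
p^*_{\rm random}=\min\big(c^{1/T},\,1-c^{1/T}\big),\qquad p^*_{\rm concentrated}=c .
$$
*They have the following properties.*

*(i) $p^*_{\rm random}>p^*_{\rm concentrated}$ for all $\gamma>0$ and $T\ge2$.*

*(ii) For fixed $\gamma$, $p^*_{\rm random}\to\min(\kappa,1-\kappa)>0$ as $T\to\infty$.*

*(iii) For every $T\ge2$, some $\gamma\in(0,1]$ gives $p^*_{\rm random}=1/2$.*

*Proof.* See Appendix B. ∎

The value $c$ is the multivariate form of the constant of Basu et al. (1998), and it is included for comparison.

**Remark.** The high value of $p^*_{\rm random}$ needs randomly placed outliers. One outlier in every individual gives $\pi_0=0$, although only a fraction $1/T$ of the cells is affected. The guarantee of Agostinelli and Yohai (2016) covers such placements and ours does not.

It also depends on the error components structure. Suppose that $V$ is unrestricted. Take $V=\mathrm{diag}(1/n,M,\dots,M)$ and give the replaced cells zero residuals. For $p>c$ and large $M$, the mean weight exceeds $c$ uniformly in $n$, so $h_+\equiv\infty$. The proof of Theorem 1(ii) does not use the form of $V$. The breakdown point under random contamination is therefore at most $c$.

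### 4.2 Long Panels

A bias that is finite for each $T$ could still diverge with $T$. In this and the next subsection we consider random contamination with a fixed rate
$$
0<p<\min(\kappa,1-\kappa), \tag{4.4}
$$
and we keep $\gamma$, $K$, $\tau_0$, $\Sigma_W$ and $\Sigma_B$ fixed. For $A\geq 0$ let
$$
\phi_-(A)=q(1+A)^{-1/2},\qquad \phi_+(A)=p+q(1+A)^{-1/2}.
$$
By (4.4), the equations $\phi_\pm(A)=\kappa$ have positive solutions $A_\pm$. Their ratio is
$$
R=\frac{A_+}{A_-}=\frac{q^2/(\kappa-p)^2-1}{q^2/\kappa^2-1}>1 . \tag{4.5}
$$

**Theorem 3.** *Assume (A2) and (4.4). For every $\eta>0$ and all sufficiently large $T$,*
$$
\{\beta:|\Omega_\beta|^{1/T}\le R-\eta\}\subset\mathcal B\subset\{\beta:|\Omega_\beta|^{1/T}\le R+\eta\}.
$$
*In particular, the following hold as $T\to\infty$.*

*(i) If $\Sigma_W\ne0$, then $\sup_{\beta\in\mathcal B}\|\beta-\beta_0\|_W\to\sqrt{R-1}$.*

*(ii) If $d\neq0$ and $\Sigma_Wd=0$, so that $x_t^\top d$ is time-invariant, then $\sup\{u:\beta_0+ud\in\mathcal B\}=R^{T/2+o(T)}$.*

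*Proof.* See Appendix C. ∎

**Remark.** Consider an ordinary regression through the origin with normal regressors and standard normal errors $Z$. For the S-estimator with loss $\rho$ and level $b$, Martin et al. (1989) obtained the squared maximum bias
$$
\Big[g^{-1}\{(b-p)/q\}\big/g^{-1}(b/q)\Big]^2-1,\qquad g(\sigma)=E\rho(Z/\sigma).
$$
For $\rho(u)=1-e^{-u^2/2}$ and $b=1-\kappa$, this equals $R-1$. Thus, although almost all individuals are contaminated, the MDPDE has the limiting bias of an estimator that knows every $\alpha_i$ and weights each cell separately. In particular, the limit does not depend on $\tau_0$.

### 4.3 Number of Individuals

Theorem 3 describes an infinite sample. Clean individuals are rare in a long panel, so it remains to see how many are needed. Draw the uncontaminated sample and the sets $S_1,\dots,S_N$. Let $b_{N,T}$ be the supremum of $\|\widehat\beta-\beta_0\|_W$ over all values of the replaced cells and all resulting MDPDEs. The outliers may now depend on the entire sample. Let $\mathcal E$ be the event that at least one individual is clean, so that $P(\mathcal E)=1-(1-q^T)^N$.

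Suppose that $T\to\infty$ and $T^{-1}\log N\to\ell\in[0,\infty]$. If $\ell<\log(1/q)$, then $P(\mathcal E)\to0$. For $\ell\ge\log(1/q)$, define
$$
\kappa_\lambda=\kappa^{\lambda}\max(\kappa,e^{-\ell})^{1-\lambda},\qquad
A_\pm(\ell)=\inf_{0<\lambda\le1}\frac{\phi_\pm^{-1}(\kappa_\lambda)}{\lambda},\qquad
R(\ell)=\frac{A_+(\ell)}{A_-(\ell)} . \tag{4.6}
$$

**Theorem 4.** *Assume (A2) with $\Sigma_W$ positive definite, and (4.4).*

*(i) For every $\ell$, $P(\mathcal E^c\cap\{b_{N,T}<\infty\})\to0$.*

*(ii) If $\ell\ge\log(1/q)$, then $P(\mathcal E\cap\{|1+b_{N,T}^2-R(\ell)|>\eta\})\to0$ for every $\eta>0$.*

*(iii) $1\le R(\ell)\le(1+\gamma/2)R$ for all $\ell\ge\log(1/q)$, and $R(\ell)=R$ for $\ell\ge\frac12\log(1+\gamma)$.*

*Proof.* See Appendix D. ∎

In a long panel, therefore, one clean individual is necessary and sufficient for bounded bias. The limit of Theorem 3 is reached when $N\ge(1+\gamma)^{T/2}$.

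### 4.4 Outliers Unrelated to the Regressors

The least favourable outliers above are leverage points. If the outliers are vertical and unrelated to the design, the slopes have no asymptotic bias at all. In ordinary regression, the insensitivity of robust slopes to asymmetric errors is classical (Carroll and Welsh, 1988). The panel case needs a further argument, because one intercept must absorb the asymmetry of a $T$-dimensional error.

**Theorem 5.** *Let $G$ be the law of $(x,y)$, where $y_t=\mu_0+x_t^\top\beta_0+\nu_t$ and (A1) holds. Suppose that $\nu$ is independent of $x$, that $\nu_1,\dots,\nu_T$ are conditionally iid given some random variable, and that $P(\nu_1=\dots=\nu_T)<c$. Then $H_G$ has a maximizer, and every maximizer has $\beta=\beta_0$.*

*Proof.* See Appendix E. ∎

No moment, symmetry or unimodality condition is needed. The theorem covers the first two simulation schemes of Mandal et al. (2021) at every contamination rate.

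## 5 Numerical Results

The values in this section are evaluations of the formulas of Section 4. Table 1 includes the four fixed tuning parameters used by Mandal et al. (2021). Its last row gives the rate at which half of the individuals are contaminated.

**Table 1.** Breakdown points under random contamination, with those under concentrated contamination in parentheses.

| | $T=5$ | $T=10$ | $T=25$ | $T\to\infty$ |
|---|---|---|---|---|
| $\gamma=0.1$ | 0.410 (0.072) | 0.250 (0.056) | 0.134 (0.028) | 0.047 (0) |
| $\gamma=0.2$ | 0.362 (0.106) | 0.237 (0.067) | 0.150 (0.017) | 0.087 (0) |
| $\gamma=0.3$ | 0.346 (0.120) | 0.243 (0.062) | 0.173 (0.009) | 0.123 (0) |
| $\gamma=0.4$ | 0.342 (0.123) | 0.254 (0.053) | 0.196 (0.004) | 0.155 (0) |
| $\gamma=1$ | 0.384 (0.088) | 0.340 (0.016) | 0.312 (0.0001) | 0.293 (0) |
| $1-2^{-1/T}$ | 0.129 | 0.067 | 0.027 | 0 |

Neither breakdown point is monotone in $\gamma$. For $T=5$, the value $1/2$ is attained at $\gamma\approx0.035$, where the breakdown point for concentrated outliers is only $1/32$.

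A bounded bias need not be small. For $\gamma=0.4$, the limit $\sqrt{R-1}$ is $0.79$ at $p=0.05$ and $1.56$ at $p=0.10$. For $\gamma=1$, the corresponding values are $0.60$ and $0.97$. Mandal et al. (2021) report large mean squared errors for $\gamma=0.1$ under 10% vertical outliers. By Theorem 5, any asymptotic bias of the coefficients in that setting lies in the intercept.

## 6 Conclusions

We have determined how far scattered outliers can move the MDPDE in the random effects model. Although it weights whole individuals, its breakdown point stays away from zero in long panels. The maximum bias of its slopes has an explicit finite limit for time-varying regressors and grows exponentially for time-invariant ones. In long panels with time-varying regressors, the sample estimator has bounded bias exactly when some individual is clean.

These results concern the global optimum of the criterion, which a local search may miss, and they require randomly placed outliers. They do not address variance. For fixed $\gamma$, the efficiency of the coefficients at the model is $\{(1+2\gamma)/(1+\gamma)^2\}^{1+T/2}$ (Saraceno et al., 2020), which remains a reason to consider composite methods when $T$ is large.

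## Appendix

The proofs use four lemmas, which are established in Appendices F and G independently of the theorems. Throughout, $W(\theta)=E(w_\theta\mid S=\emptyset)$ denotes the mean weight under the uncontaminated model.

### A Proof of Theorem 1

(i) By Lemma 1(a), $\pi_0W(\theta)\le E_Gw_\theta\le U(\theta)$. By Lemma 1(c), the first inequality gives $\sup H_G\ge h_-$. The second gives $H_G(\theta)\le h_+(\beta)$.

(ii) Let $h_+(\beta_1)>h_-$. Choose $\theta_1=(\mu_1,\beta_1,V_1)$ with $|V_1|^{-\gamma/2}\{U(\theta_1)-c\}>h_-$. Let $z_t$, $t\in S$, be the optimal residuals of Lemma 1(a) at $\theta_1$. Take standard normal $\zeta_t\in\mathbb R^K$ and $\zeta_t'\in\mathbb R$, independent of each other and of everything else. Define $G_n\in\mathcal G$ by
$$
x_t^*=n\zeta_t,\qquad y_t^*=\mu_1+x_t^{*\top}\beta_1+z_t+\eta\zeta_t'.
$$
The value $h_1=H_{G_n}(\theta_1)$ does not depend on $n$. By dominated convergence, we can fix $\eta\in(0,1]$ so that $h_1>h_-\ge0$.

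Let $\theta$ satisfy $H_{G_n}(\theta)\ge h_1$. Given $(x,\alpha,S)$, the residual vector at $\theta$ is normal with a diagonal covariance matrix $D$. Its entries are $1$ outside $S$ and $\eta^2+n^2\|\beta-\beta_1\|^2$ on $S$. By (F.1), the conditional mean weight is at most $\{1+\operatorname{tr}(V^{-1}D)\}^{-1/2}$. Therefore
$$
c<(1+\eta^2\operatorname{tr}V^{-1})^{-1/2},\qquad |V|\le h_1^{-2/\gamma}.
$$
Hence the eigenvalues of $V$ lie in an interval $[1/L,L]$ that does not depend on $n$. Separating the clean individuals from the others and using Lemma 1(c), we obtain
$$
h_1\le h_-+L^{\gamma T/2}\big(1+n^2\|\beta-\beta_1\|^2/L\big)^{-1/2}.
$$
Thus $n\|\beta-\beta_1\|$ is bounded by a constant.

For fixed $n$, the mean weight tends to zero when $|\mu|\to\infty$ with $(\beta,V)$ in these ranges. So $\{H_{G_n}\ge h_1\}$ is nonempty and compact, and the continuous function $H_{G_n}$ has a maximizer. Its slope tends to $\beta_1$ as $n\to\infty$.

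(iii) Since $h_->0$, Lemma 2 shows that the supremum $h_+(\beta)$ is attained whenever it is at least $h_-$. The set $\{h_+\ge h_-\}$ is then the projection of a compact set. It is closed, and by (i) it contains $\mathcal B$.

Let $\beta\ne\beta_0$ belong to this set, with the supremum attained at $(\mu_0,V)$. Move $\beta$ along the segment towards $\beta_0$. Neither $v$ nor $\tau$ increases, and at least one of them decreases strictly. By (4.3), no $U_C$ decreases, and the term with $k=T$ increases strictly. Hence $\beta$ is a limit of points with $h_+>h_-$, and $\beta\in\mathcal B$ by (ii).

Finally, the supremum defining $h_-$ is attained at some $A>0$. At $(\mu_0,\beta_0,\Omega_0/A)$ we have $U>\pi_0W$, because $\pi_0<1$. So $h_+(\beta_0)>h_-$ and $\beta_0\in\mathcal B$. ∎

### B Proof of Theorem 2

Let $\pi_T<c<\pi_0$. For every $G\in\mathcal G$, the function $H_G$ is continuous, $\sup H_G\ge h_->0$, and $H_G\le|V|^{-\gamma/2}(U-c)$. Lemma 2 with $h=h_-/2$ gives the first assertion.

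If $\pi_T>c$, then $U\ge\pi_T$ gives $h_+\equiv\infty$ on letting $V\to0$. If $\pi_0\le c$, then $h_-=0$, while $h_+>0$ everywhere because $U(\mu,\beta,sI_T)\to1$ as $s\to\infty$. In both cases Theorem 1(ii) gives $\mathcal B=\mathbb R^K$.

Substituting the values of $\pi_0$ and $\pi_T$ yields the breakdown points $\min(c^{1/T},1-c^{1/T})$ and $\min(c,1-c)$. As a function of $\gamma$, $c$ is largest at $\gamma=2/T$. Hence $c\le1/4$ for $T=2$, and $c\le2/(eT)$ for all $T$. It follows that $c<1/(T+1)$ for every $T\ge2$, so $\min(c,1-c)=c$.

Moreover, $(1-c)^T\ge1-Tc>c$, which means $1-c^{1/T}>c$. Together with $c^{1/T}>c$, this proves (i). Part (ii) follows from $c^{1/T}\to\kappa$. For (iii), $c\to0$ as $\gamma\to0$, while $c=2^{-1-T/2}\ge2^{-T}$ at $\gamma=1$. So $c=2^{-T}$ for some $\gamma\in(0,1]$. ∎

### C Proof of Theorem 3

We have $c^{1/T}\to\kappa$ and $|\Omega_0|^{1/T}\to1$. Lemma 3 applies for large $T$, because $\log(1+\gamma)<\gamma$.

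*Step 1: the limit of $h_-$.* If $0<A<A_-$, then $\phi_-(A)^T\ge2c$ for large $T$. By (4.2), $h_-\ge c\,(A^T/|\Omega_0|)^{\gamma/2}$.

If $A>A_-$, then $\phi_-(A)^T<c$ for large $T$. By Lemma 1(c), $\pi_0W(\theta)\ge c$ then forces $|V|\ge|\Omega_0|A^{-T}$. Lemma 3 with $J=1\{S=\emptyset\}$ gives $h_-\le c\,(A^T/|\Omega_0|)^{\gamma/2}$. Hence
$$
h_-^{1/T}\to\kappa A_-^{\gamma/2}. \tag{C.1}
$$

*Step 2: a lower bound for $h_+$.* Let $0<A<A_+$ and $\theta=(\mu_0,\beta,\Omega_\beta/A)$. The first factor in (4.3) is $(1+A)^{-(k-1)/2}$. The second is at least $(1+A)^{-1/2}$. So is the third, because $1/s=A/v\le A$. Averaging over the binomial law of $k$ gives
$$
U(\theta)\ge(1+A)^{-1/2}\phi_+(A)^T\ge2c
$$
for large $T$. Hence $h_+(\beta)\ge c\,(A^T/|\Omega_\beta|)^{\gamma/2}$ for all $\beta$.

*Step 3: an upper bound for $h_+$.* Let $\theta$ be any point with $U(\theta)\ge c$. Put $A=v/s$ and $B=(v+T\tau)/(s+Ta)$, so that $|\Omega_\beta|/|V|=A^{T-1}B$. For $1\le k\le T$,
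$$
\frac{s+(T-k)a}{s(s+Ta)}\ge\frac1{s+ka},\qquad \frac{v+k\tau}{s+ka}\ge\frac BT .
$$
Therefore (4.3) gives $U_C\le(1+A)^{-(k-1)/2}(1+B/T)^{-1/2}$. Since $\binom Tk\le T\binom{T-1}{k-1}$,
$$
c\le U(\theta)\le p^T+T(1+B/T)^{-1/2}\phi_+(A)^{T-1}.
$$
For large $T$ we have $p^T\le c/2$, because $p<\kappa$. Thus
$$
1+B/T\le4T^2c^{-2}\phi_+(A)^{2(T-1)}.
$$
This first gives $\phi_+(A)\ge\kappa-o(1)$, so that $A\le A_++o(1)$. The function $A^{1/2}\phi_+(A)$ is increasing, so it also gives
$$
\frac{|\Omega_\beta|}{|V|}=A^{T-1}B\le4T^3c^{-2}\{A\phi_+(A)^2\}^{T-1}\le\{A_++o(1)\}^T .
$$
The $o(1)$ terms do not depend on $\theta$. Apply Lemma 3 with $J=1$ to each $G\in\mathcal G$, and take the supremum over $G$, $\mu$ and $V$. By Lemma 1(a),
$$
h_+(\beta)\le c\,\big[\{A_++o(1)\}^T/|\Omega_\beta|\big]^{\gamma/2}.
$$

*Step 4.* Combining (C.1) with Steps 2 and 3, we obtain
$$
\{h_+(\beta)/h_-\}^{2/(\gamma T)}=\{R+o(1)\}\,|\Omega_\beta|^{-1/T}
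$$
uniformly in $\beta$. Theorem 1 now gives the two inclusions.

Recall that $|\Omega_\beta|=v^{T-1}(v+T\tau)$. Part (i) follows because $|\Omega_\beta|^{1/T}\ge v$ always, and $|\Omega_\beta|^{1/T}\to v$ for fixed $\beta$. In part (ii), $|\Omega_{\beta_0+ud}|=1+T(\tau_0+u^2d^\top\Sigma_Bd)$ with $d^\top\Sigma_Bd>0$, which gives the stated rate. ∎

### D Proof of Theorem 4

We write "w.h.p." for "outside an event whose probability tends to zero". Let $w_{i\theta}$ be the weight of individual $i$. Put $J_i^+=1$, $J_i^-=1\{S_i=\emptyset\}$, and
$$
H^\pm(\theta)=|V|^{-\gamma/2}\Big(\frac1N\sum_{i=1}^NJ_i^\pm w_{i\theta}-c\Big).
$$
Then $H^+$ is the sample criterion. The function $H^-\le H^+$ does not depend on the values in the replaced cells.

*Step 1: upper bounds for $H^\pm$.* Let $C_i=S_i^c$ and $k_i=|C_i|$. The vectors $g_{it}=(\varepsilon_{it},\Sigma_W^{-1/2}\xi_{it})$ are standard normal in $\mathbb R^{K+1}$. Let $M_i$ be their centred sum of squares and products matrix over $t\in C_i$, with $M_i=0$ if $k_i=0$. Let $Q_i$ be its smallest eigenvalue.

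An uncontaminated residual equals $g_{it}^\top(1,-\Sigma_W^{1/2}\delta)$ plus a term that is free of $t$. The vector $(1,-\Sigma_W^{1/2}\delta)$ has squared length $v$. Also $r^\top V^{-1}r\ge s^{-1}\sum_t(r_t-\bar r)^2$, and a centred sum of squares does not increase when cells are removed. Hence, for all $\theta$ and all replacements,
$$
w_{i\theta}\le\exp\{-vQ_i/(2s)\}. \tag{D.1}
$$

Take a $T^{-2}$-net $\mathcal N$ of the unit sphere with at most $(3T^2)^{K+1}$ points. If $\operatorname{tr}M_i\le T^2$, then $Q_i\ge\min_{u\in\mathcal N}u^\top M_iu-2$. Given $S_i$, each $u^\top M_iu$ is chi-square with $(k_i-1)_+$ degrees of freedom, and
$$
P(\operatorname{tr}M_i>T^2\mid S_i)\le2^{(K+1)T/2}e^{-T^2/4}.
$$
For fixed $A>0$, summing over the net gives $E(e^{-AQ_i/2}\mid S_i)\le e^{o(T)}(1+A)^{-k_i/2}$ uniformly in $S_i$. Therefore $E(J_i^\pm e^{-AQ_i/2})\le e^{o(T)}\phi_\pm(A)^T$.

For $0<\lambda\le1$, subadditivity of $u\mapsto u^\lambda$ and Markov's inequality give
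$$
P\Big(\frac1N\sum_iJ_i^\pm e^{-AQ_i/2}\ge c\Big)\le e^{o(T)}N^{1-\lambda}\kappa^{-\lambda T}\phi_\pm(\lambda A)^T .
$$
If $A>A_\pm$, the bound tends to zero for every $\ell$, with $\lambda=1$. If $\log(1/q)\le\ell<\log(1/\kappa)$ and $A>A_\pm(\ell)$, it tends to zero for a $\lambda$ with $\phi_\pm(\lambda A)<\kappa_\lambda$. For $\ell\ge\log(1/\kappa)$ we have $\kappa_\lambda=\kappa$, and so $A_\pm(\ell)=A_\pm$.

Fix any such $A$. By (D.1), w.h.p. the inequality $H^\pm(\theta)\ge0$ forces $s\ge v/A$, and hence $|V|\ge(v/A)^T$. Lemma 3 then gives, w.h.p.,
$$
H^\pm(\theta)\le c\,(A/v)^{\gamma T/2}\quad\text{for all }\theta\text{ and all replacements.} \tag{D.2}
$$

On the event for the sign $+$, the inequality $H^+(\theta)\ge h>0$ implies $1\le v\le As$ and $|V|\le h^{-2/\gamma}$. So $(\beta,V)$ lies in a compact set that depends on $h$ but not on the replacements. For given data, $\mu$ is then bounded too. Since $H^+>0$ for large $V$, an MDPDE exists for every replacement.

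*Step 2: lower bounds for $H^\pm$.* Let $\ell\ge\log(1/q)$. Fix $\beta_1$ and $0<A<A_+(\ell)$, and put $\theta_1=(\mu_0,\beta_1,\Omega_{\beta_1}/A)$. For each individual, choose the residuals $z_{it}$ of the replaced cells at $\theta_1$ to minimize $r^\top\Omega_{\beta_1}^{-1}r$. The minimum is $r_C^\top\{(\Omega_{\beta_1})_{CC}\}^{-1}r_C$ with $C=C_i$, which is $\chi^2_{k_i}$ given $S_i$. Lemma 4 with the sign $+$ shows that, w.h.p.,
$$
H^+(\theta_1)\ge c\,(A^T/|\Omega_{\beta_1}|)^{\gamma/2}\quad\text{for these residuals.} \tag{D.3}
$$

Similarly, for $0<A<A_-(\ell)$, w.h.p. on $\mathcal E$,
$$
H^-(\mu_0,\beta_0,\Omega_0/A)\ge c\,(A^T/|\Omega_0|)^{\gamma/2}. \tag{D.4}
$$
For $\ell>\log(1/q)$, this is Lemma 4 with the sign $-$. For $\ell=\log(1/q)$, we have
$$
A_-(\ell)=\inf_{0<\lambda\le 1}\{(q/\kappa)^{2\lambda}-1\}/\lambda=2\log(q/\kappa).
$$
Given $\mathcal E$, the first clean individual has weight $\exp(-A\chi_T^2/2)=\exp\{-AT/2+o_P(T)\}$. W.h.p. this exceeds $2Nc=(\kappa/q)^Te^{o(T)}$, so (D.4) holds again.

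*Step 3: the upper bound in (ii).* Take $0<A_1<A_-(\ell)$ and $A_2>A_+(\ell)$. At any MDPDE for any replacement, (D.4) and (D.2) give
$$
c\,(A_1^T/|\Omega_0|)^{\gamma/2}\le H^+(\widehat\theta)\le c\,(A_2/v)^{\gamma T/2}.
$$
Hence $1+b_{N,T}^2\le|\Omega_0|^{1/T}A_2/A_1$ w.h.p. on $\mathcal E$. The ratio $A_2/A_1$ can be taken arbitrarily close to $R(\ell)$.

*Step 4: forcing a slope.* Work with a fixed sample in the event of Step 1 for the sign $+$. Let $\delta_1=\beta_1-\beta_0\ne0$. Suppose that some $\theta_1=(\mu_0,\beta_1,V_1)$ and some residuals $z_{it}$ in the replaced cells give
$$
h_1=H^+(\theta_1)>\max(0,\sup H^-). \tag{D.5}
$$
We claim that $b_{N,T}\ge\|\delta_1\|_W$. Use the replacements
$$
x_{it}^*=nt\,\Sigma_W\delta_1,\qquad y_{it}^*=\mu_0+x_{it}^{*\top}\beta_1+z_{it},
$$
and let $\widehat\theta_n$ be an MDPDE. Since $H^+(\widehat\theta_n)\ge h_1$, the pair $(\widehat\beta_n,\widehat V_n)$ stays in a compact set as $n\to\infty$.

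Suppose that $\delta_1^\top\Sigma_W(\widehat\beta_n-\beta_1)$ stays away from zero along a subsequence. The residual of a replaced cell then differs from that of any other cell of the same individual by an amount that tends to infinity. All contaminated individuals receive weights tending to zero. Hence $h_1\le\sup H^-$, contrary to (D.5). Thus $\delta_1^\top\Sigma_W(\widehat\beta_n-\beta_0)\to\|\delta_1\|_W^2$, and the Cauchy–Schwarz inequality proves the claim.

*Step 5: conclusion.* On $\mathcal E^c$ we have $H^-<0$. Condition (D.5) then holds for every $\beta_1$, with $z_{it}=0$ and $V_1$ a large multiple of $I_T$. This proves (i).

For the lower bound in (ii), fix $\beta_1\neq\beta_0$ with $v_1=1+\|\delta_1\|_W^2<R(\ell)$. If there is no such $\beta_1$, there is nothing to prove. Choose $A_1<A_+(\ell)$ and $A_2>A_-(\ell)$ with $A_1/v_1>A_2$. By (D.2), $\sup H^-\le cA_2^{\gamma T/2}$ w.h.p. Since $|\Omega_{\beta_1}|^{1/T}\to v_1$, (D.3) with $A=A_1$ gives (D.5) w.h.p. Hence $1+b_{N,T}^2\ge v_1$ w.h.p., which completes (ii).

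For (iii), $\phi_+^{-1}\ge\phi_-^{-1}$ gives $R(\ell)\ge1$. The choice $\lambda=1$ gives $A_+(\ell)\le A_+$. Since $\kappa_\lambda\le\kappa^\lambda q^{1-\lambda}$ and $A_-\le\gamma$,
$$
A_-(\ell)\ge2\log(q/\kappa)=\log(1+A_-)\ge\frac{A_-}{1+A_-/2}\ge\frac{A_-}{1+\gamma/2}.
$$
The equalities $A_\pm(\ell)=A_\pm$ for $\ell\ge\log(1/\kappa)=\frac12\log(1+\gamma)$ were noted in Step 1. ∎

### E Proof of Theorem 5

Fix $V$. For $u\in\mathbb R^T$, put $F(u)=E\exp\{-(\nu-u)^\top V^{-1}(\nu-u)/2\}$. Let $Y$ be the variable given which the $\nu_t$ are iid, and let $Z$ be an independent standard normal variable. Write $\varphi_s$ for the $N(0,s)$ density. Since $a\ge0$, the $N(0,V)$ density at $r$ equals $E\prod_t\varphi_s(r_t-\sqrt aZ)$. Therefore
$$
F(u)=(2\pi)^{T/2}|V|^{1/2}\,E\prod_{t=1}^Tg(u_t),\qquad g(z)=E\{\varphi_s(\nu_1-z-\sqrt aZ)\mid Y,Z\}.
$$
The inequality of arithmetic and geometric means gives $\prod_tg(u_t)\le T^{-1}\sum_tg(u_t)^T$. Hence
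$$
F(u)\le\frac1T\sum_{t=1}^TF(u_t\mathbf 1). \tag{E.1}
$$

On the diagonal,
$$
F(z\mathbf 1)=E\exp\Big\{-\frac{\sum_t(\nu_t-\bar\nu)^2}{2s}-\frac{T(\bar\nu-z)^2}{2(s+Ta)}\Big\}. \tag{E.2}
$$
As a function of $z$, this is the convolution of a finite measure with a normal density. It is positive and real analytic, and it vanishes at infinity. So it attains its maximum $F^*$ on a finite set.

Now $E_Gw_\theta=EF(u)$ with $u_t=\mu-\mu_0+x_t^\top\delta$. If $\delta\ne0$, then by (A1) each $u_t$ avoids this finite set almost surely, and (E.1) gives $E_Gw_\theta<F^*$. If $\delta=0$, a suitable $\mu$ gives $E_Gw_\theta=F^*$. So, for every $V$, the maximum over $(\mu,\beta)$ is attained, and only with $\beta=\beta_0$.

It remains to maximize the continuous function $H_G(\mu,\beta_0,V)$, which is positive for large $V$. By (E.2), the mean weight has an upper bound that is free of $\mu$ and $a$ and tends to $P(\nu_1=\dots=\nu_T)<c$ as $s\to0$. On a set $\{H_G\ge h\}$ with $h>0$, therefore, $s$ is bounded below and $|V|$ is bounded above. Then $V$ and $\mu$ are bounded, so the set is compact and a maximizer exists. ∎

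### F Integrals for the Mean Weight

Let $V$ be positive definite and $r\sim N(m,D)$, where $D$ may be singular. Evaluating the density of the convolution of $N(0,V)$ and $N(m,D)$ at the origin gives
$$
E\exp(-r^\top V^{-1}r/2)=|I+V^{-1}D|^{-1/2}\exp\{-m^\top(V+D)^{-1}m/2\}. \tag{F.1}
$$

**Lemma 1.** *(a) $\max_{G\in\mathcal G}E_Gw_\theta=U(\theta)$. The maximum is attained when the replaced cells have the residuals $z_S=V_{SC}(V_{CC}+I)^{-1}m_C$, where $C=S^c$ and $z_S=0$ if $C=\emptyset$.*

*(b) Under (A2), $U_C$ is largest at $\mu=\mu_0$, where it equals (4.3).*

*(c) With $A=(|\Omega_0|/|V|)^{1/T}$, we have $W(\theta)\le(1+A)^{-T/2}$, with equality at $(\mu_0,\beta_0,\Omega_0/A)$. Hence $h_-=\sup_\theta|V|^{-\gamma/2}\{\pi_0W(\theta)-c\}$.*

*Proof.* (a) Condition on $(x,\alpha,S,x^*,y^*)$. The residual vector is normal. Its mean is $m_C$ on $C$ and some vector $z$ on $S$, and $D$ is the diagonal matrix with ones on $C$ and zeros on $S$. In (F.1), the determinant equals $|I+(V^{-1})_{CC}|$. The quadratic form is smallest at $z=z_S$, where it equals $m_C^\top(V_{CC}+I)^{-1}m_C$. Since $z_S$ is a function of $(x,\alpha,S)$, this choice is allowed in $\mathcal G$.

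(b) Here $m_C\sim N\{(\mu_0-\mu)\mathbf 1,\ (v-1)I+\tau\mathbf 1\mathbf 1^\top\}$. By (F.1), the expectation in (4.1) is largest at $\mu=\mu_0$. For $k\ge1$ it then equals
$$
\Big(\frac{s+1}{s+v}\Big)^{(k-1)/2}\Big(\frac{s+ka+1}{s+ka+v+k\tau}\Big)^{1/2}.
$$
The matrix $(V^{-1})_{CC}$ has the eigenvalue $1/s$ with multiplicity $k-1$, and the remaining eigenvalue $\{s+(T-k)a\}/\{s(s+Ta)\}$. Multiplying gives (4.3). For $k=0$, (4.3) equals one.

(c) Conditioning on $x$ and applying (F.1) gives $W\le|I+V^{-1}\Omega_0|^{-1/2}$. By Minkowski's determinant inequality, $|I+V^{-1}\Omega_0|^{1/T}\ge1+A$. Both inequalities are equalities at the stated point. ∎

### G Auxiliary Results

**Lemma 2.** *Assume (A1) and $\pi_T<c$. For every $h>0$, the set $\{\theta:|V|^{-\gamma/2}(U(\theta)-c)\ge h\}$ is compact.*

*Proof.* On this set, $|V|\le h^{-2/\gamma}$ and $U>c$. For $t\in C$,
$$
|I+(V^{-1})_{CC}|\ge1+(V^{-1})_{tt}\ge1+\frac1{2s},\qquad m_C^\top(V_{CC}+I)^{-1}m_C\ge\frac{m_t^2}{s+a+1}.
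$$
Therefore
$$
0<c-\pi_T<\Big(1+\frac1{2s}\Big)^{-1/2}\max_tE\exp\Big\{-\frac{m_t^2}{2(s+a+1)}\Big\}.
$$
So $s$ is bounded away from zero. The bound on $|V|$ then bounds $s$ and $a$ from above.

Suppose that $\|(\mu,\beta)\|\to\infty$ along a sequence in the set, and pass to a subsequence on which the direction of $(\mu,\beta)$ converges. By (A1), $|m_t|\to\infty$ almost surely for every $t$, which contradicts the last display. Since $U$ is continuous, the set is compact. ∎

The next lemma bounds the criterion by the smallest determinant at which the mean weight reaches $c$. It explains why the MDPDE behaves like an S-estimator in long panels.

**Lemma 3.** *Suppose that $\log(1/c)\le\gamma T/2$. Let $(x,y,J)$ have any law, with $J\in\{0,1\}$, and fix $(\mu,\beta)$ and $\Delta>0$. If $E(Jw_\theta)\ge c$ implies $|V|\ge\Delta$, then*
$$
|V|^{-\gamma/2}\{E(Jw_\theta)-c\}\le c\,\Delta^{-\gamma/2}\quad\text{for every }V.
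$$

*Proof.* We may assume that $\omega=E(Jw_\theta)>c$. Replacing $V$ by $V/u$, with $u\ge1$, raises each weight to the power $u$. By Jensen's inequality, the new mean is at least $\omega^u$. Hence $\omega<1$, since otherwise $|V/u|\ge\Delta$ for all $u$. The choice $u=\log c/\log\omega$ gives $|V|\ge u^T\Delta$.

The function $z^{\gamma T/2}e^{-z}$ increases on $[0,\gamma T/2]$. Comparing its values at $\log(1/\omega)$ and $\log(1/c)$ gives $\omega u^{-\gamma T/2}\le c$. Thus $|V|^{-\gamma/2}\omega\le c\,\Delta^{-\gamma/2}$. ∎

The last lemma is the usual lower bound for a random energy model, in the form needed here.

**Lemma 4.** *Assume (4.4) and $T^{-1}\log N\to\ell\ge\log(1/q)$. Fix a sign, with $\ell>\log(1/q)$ if the sign is $-$, and let $0<A<A_\pm(\ell)$. Let $X$ equal $\exp(-A\chi_1^2/2)$ with probability $q$. With probability $p$, let it equal $1$ for the sign $+$ and $0$ for the sign $-$. If $w_1,\dots,w_N$ are independent, each distributed as a product of $T$ independent copies of $X$, then $P(N^{-1}\sum_iw_i\ge2c)\to1$.*

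*Proof.* For $\lambda>0$ we have $EX^\lambda=\phi_\pm(\lambda A)$.

Suppose first that $\ell\ge\log(1/\kappa)$. Then $\phi_\pm(A)>\kappa$, so $N\phi_\pm(A)^T\to\infty$. The average of the $w_i$ has mean $\phi_\pm(A)^T$ and variance at most $\phi_\pm(A)^T/N$. Chebyshev's inequality gives the claim.

Now let $\ell<\log(1/\kappa)$, and put
$$
\Lambda(\lambda)=\log\phi_\pm(\lambda A),\qquad \psi(\lambda)=\ell+\Lambda(\lambda)-\lambda\Lambda'(\lambda).
$$
The function $\psi$ is continuous on $[0,1]$, and $\psi(0)=\ell+\log\phi_\pm(0)>0$. By (4.6),
$$
\ell+\Lambda(\lambda)>\lambda(\ell+\log\kappa),\qquad 0<\lambda\le1. \tag{G.1}
$$
We claim that some $\lambda\in(0,1]$ satisfies
$$
\psi(\lambda)>0,\qquad \psi(\lambda)+\Lambda'(\lambda)>\ell+\log\kappa. \tag{G.2}
$$
If $\psi(1)>0$, take $\lambda=1$ and use (G.1). Otherwise, let $\lambda_*$ be the first zero of $\psi$. Then $\Lambda'(\lambda_*)=\{\ell+\Lambda(\lambda_*)\}/\lambda_*>\ell+\log\kappa$ by (G.1). Any $\lambda$ slightly below $\lambda_*$ satisfies (G.2).

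Fix this $\lambda$ and a small $\eta>0$. Under the law with density $w_1^\lambda e^{-T\Lambda(\lambda)}$, $\log w_1$ is a sum of $T$ iid variables with mean $\Lambda'(\lambda)$. By the law of large numbers, for large $T$,
$$
P\{|T^{-1}\log w_1-\Lambda'(\lambda)|\le\eta\}\ge\tfrac12\exp\big[T\{\Lambda(\lambda)-\lambda\Lambda'(\lambda)-\eta\}\big].
$$
The number of $w_i$ in this range is binomial. For $2\eta<\psi(\lambda)$, Chebyshev's inequality shows that it exceeds $\exp[T\{\psi(\lambda)-2\eta\}]$ with probability tending to one. On that event,
$$
\sum_iw_i\ge\exp\big[T\{\psi(\lambda)+\Lambda'(\lambda)-3\eta\}\big].
$$
By (G.2), for small $\eta$ and large $T$ this exceeds $2Nc=\exp\{T(\ell+\log\kappa)+o(T)\}$. ∎
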